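# WHR: Sharp Regret Exponents for Typical Bandits with Drift and Seasons

Claude

*Autonomous unpublished manuscript*

## Abstract

When mean rewards drift with Hölder exponent $d$, the worst-case dynamic regret is of order $T^{(d+1)/(2d+1)}$, and reaching this rate requires no forecasting. We determine what forecasting achieves on typical environments. The means are sums of harmonics of $m$ unknown frequencies, and their levels, amplitudes and phases all drift. We give one polynomial-time policy, whose only input is the number of arms, with regret at most
$$T^{\max\left\{\frac1{2d+1},\ \frac2{m+6}\right\}+o(1)}$$
on almost every environment, in the sense of prevalence. No policy improves this exponent for any $d$ or $m$. The first term is the cost of tracking drift and is also paid under full information. The second is the cost of noticing that a dominated arm has returned. It decreases with $m$, so additional seasons make the problem easier. For two arms that keep competing, we identify which rate applies to almost every individual environment.

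## 1 Introduction

In a non-stationary bandit, old observations lose their value as rewards change. The standard remedies are sliding windows, discounting and restarts. Many reward sequences also contain trends and cycles, which suggests forecasting them.

The paper *UEP: Unifying Estimation and Prediction for Non-stationary Multi-armed Bandits*, cited below as [UEP], pursues this idea. It estimates a drift exponent $d$ from data, mixes a window average with a learned predictor, and states a regret bound of order $T^{(d+1)/(2d+1)}$. Its analysis assumes an accurate predictor and a constant share of every window for every arm.

That rate is already the minimax rate, and Suk (2024) attains it without a predictor. The sampling assumption also sets aside the main obstacle, which is that a good policy rarely observes a bad arm. So the motivating question remains open: *how small can regret be when temporal patterns must be learned from the policy's own pulls?*

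Our contributions are as follows.

1) **A sharp exponent.** On almost every environment the regret exponent is at most $\max\{1/(2d+1),\,2/(m+6)\}$. On a nonempty open set of environments, every policy has at least this exponent almost everywhere. The exponent is always below the worst-case one, and it is below $1/2$ whenever $d>1/2$.

2) **The price of bandit feedback.** The term $2/(m+6)$ arises only when an arm drops out of contention and later returns. For very smooth drift, the rates with $m=0,1,2,\dots$ seasons are $T^{1/3},T^{2/7},T^{1/4},\dots$. Smoothness beyond $d=1+m/4$ brings no further gain, although it does under full information.

3) **No prior knowledge.** Our policy, Windowed Harmonic Regression (WHR), is not told $d$, $m$, the frequencies, the noise level, any norm bound or the horizon.

## 2 Related Work

**Non-stationary bandits:** Besbes, Gur and Zeevi (2014) treat variation budgets. Manegueu, Carpentier and Yu (2021), Jia et al. (2023) and Suk (2024) develop the worst-case theory of Hölder drift. Slivkins and Upfal (2008) study Brownian means. The closest instance-dependent result is that of Krishnamurthy and Gopalan (2021), for two arms with a known Lipschitz constant. At drift $1/T$ per round their bound is never below order $T^{1/3}$, which is our rate for $m=0$ and $d\ge1$. Suk (2024) also gives fast gap-dependent rates when one arm remains safe throughout.

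**Seasonal rewards:** Chen, Wang and Wang (2020) estimate unknown integer periods by Fourier analysis and then use confidence bounds. Jayraj, Goyal and Goyal (2026) obtain $\tilde O(\sqrt T)$ regret for unknown oscillators. In both models the pattern does not drift.

**Margins and free exploration:** The exponent $1/(2d+1)$ is familiar from bandits with one i.i.d. covariate and margin exponent one (Rigollet and Zeevi, 2010; Hu, Kallus and Mao, 2022). Goldenshluger and Zeevi (2013) and Kannan et al. (2018) show that covariate diversity can replace exploration. In our setting the set of phases at which an arm is best can vanish and reappear, and this produces the new exponent.

**Tools:** Prevalence is due to Christensen (1972) and Hunt, Sauer and Yorke (1992). The principle that typical functions reveal their smoothness appears in Giné and Nickl (2010), and Gur, Momeni and Wager (2022) use such self-similarity in bandits. Keeping only informative samples to control misspecification follows Zhang, He, Fan and Gu (2023).

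## 3 Problem Formulation

**Rewards:** There are $K\ge2$ arms. In round $t$ the policy pulls $I_t$ and observes $r_t$, which is $\mu_{I_t,t}$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Write $\mathbb T=\mathbb R/\mathbb Z$, $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$ and $d_1=\min(d,1)$.

For $d>0$, the Banach space $C^d$ consists of the functions on $[0,\infty)$ whose derivatives of orders $0,\dots,\lceil d\rceil-1$ are bounded, the last being Hölder with exponent $d-\lceil d\rceil+1$.

**Definition 1** (Drifting seasonal environment). *Fix $d>0$ and integers $m\ge0$, $M\ge1$. Let $\mathcal H$ be the Banach space of $K$-tuples of real functions*
$$F_i(u,\theta)=\sum_{k\in\{-M,\dots,M\}^m}a_{i,k}(u)\,\mathrm e(k\cdot\theta),\qquad a_{i,k}\in C^d .$$
*An environment is a pair $(F,\omega)\in\mathcal H\times\mathbb T^m$. Its means are $\mu_{i,t}=F_i(\log_2t,\omega t)$.*

For $m=0$ and $d\le1$ this is the condition $|\mu_{i,t}-\mu_{i,s}|\le C((t-s)/t)^d$ of [UEP]. For $d>1$ that condition forces the means to converge, so we use derivatives instead.

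**Definition 2** (Almost every environment). *A Borel property holds for almost every environment if there is a random element $P$ of a compact subset of $\mathcal H$ such that, for every $F\in\mathcal H$, the property holds at $(F+P,\omega)$ almost surely. Here $\omega$ is uniform and independent of $P$.*

This is prevalence, the usual substitute for Lebesgue measure in infinite dimensions. Finitely many such properties hold simultaneously almost everywhere, as one sees by adding independent perturbations.

**Definition 3** (Types of arms). *The margin and the lead of arm $i$ are*
$$g_i=F_i-\max_{j\ne i}F_j,\qquad h_i(u)=\max_\theta g_i(u,\theta).$$
*With limits taken as $u\to\infty$, the arm is:*

- ***dominated** if $\limsup h_i<0$;*
- ***regular** if $\liminf h_i>0$;*
- ***returning** if $\liminf h_i<0<\limsup h_i$.*

*The environment is **contested** if there are $c,U>0$ such that, for all large $u$, every arm has margin below $-c$ somewhere in $[u,u+U]\times\mathbb T^m$.*

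These four conditions are open. They are unaffected by perturbations that vanish as $u\to\infty$.

**Optimization objective:** The regret of a policy $\pi$ and its exponent are
$$R(T)=\mathbb E\sum_{t\le T}\big(\max_i\mu_{i,t}-\mu_{I_t,t}\big),\qquad \gamma(\pi)=\limsup_{T\to\infty}\frac{\log(1+R(T))}{\log T}.$$
We put $\gamma_0=1/(2d+1)$ and $\gamma_1=2/(m+6)$.

**Our motivation:** Suppose that an arm returns near time $T$. Just before it does, it is within $x$ of the best arm on a ball of phases of radius $\sqrt x$, over a stretch of about $xT$ rounds. This gives $Tx^{1+m/2}$ doubtful rounds. Resolving the doubt takes $x^{-2}$ pulls, each costing $x$. The two counts agree at $x=T^{-\gamma_1}$, where the cost is $T^{\gamma_1}$. After the return, the rounds in which the arm is best supply data for free. We must show that these data suffice for forecasting, even when they occupy a thin set of phases.

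## 4 Theory

Epoch $n$ consists of the rounds $N\le t<2N$, where $N=2^n$. Constants $c,C$ may depend on $F,K,d,m,M,\sigma$, but not on $n$. The meaning of "large $n$" may also depend on $P$ and $\omega$.

Fix a smooth $\varphi\ge0$ with compact support in $(1/2,1)$ and integral one. Let $\lambda_n=\lceil2^{\sqrt n}\rceil$, and define $\Upsilon\in C^d$ by
$$\Upsilon(\log_2t)=\sum_{n\ge1}\lambda_n^{-d}\varphi(t/2^n)\cos(2\pi\lambda_nt/2^n).$$

Our upper bounds use a finite-dimensional perturbation $P$. It adds to each arm a trigonometric polynomial in $\theta$ of coordinate degree at most $M$, and it adds a multiple of $\Upsilon$ to arm 1. All real coefficients are independent and uniform on $[-1,1]$.

Before each epoch, WHR computes a set of frequencies $\Omega$ and an exponent $\hat d$ (Section 5.2.1).

**Lemma 1** (Frequencies and smoothness). *For every $F$, almost every $(P,\omega)$ and all large $n$, the following hold with probability at least $1-N^{-2}$.*

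*(a) For each $k\in\{-M,\dots,M\}^m$, the frequency $k\cdot\omega$ is within $1/N$ of $\Omega$. Each point of $\Omega$ is within $Cn^{3/d}/N$ of such a frequency. In particular $|\Omega|\le Cn^{3/d}$.*

*(b) $d-C(\log n)/\sqrt n\le\hat d\le d$.*

The proof is in Appendix A.1.

In each round, WHR computes forecasts $\hat\mu_{i,t}$ and widths $CB_{i,t}$ from regressions with $D$ features (Section 5.2.2). Each regression has an accuracy level $x$.

**Lemma 2** (Confidence bound). *A regression of level $x$ keeps at most $CDn/x^2$ samples. For every $F$, almost every $(P,\omega)$ and all large $n$, with probability at least $1-2N^{-2}$ we have $|\hat\mu_{i,t}-\mu_{i,t}|\le CB_{i,t}$ for all arms throughout epoch $n$.*

The proof is in Appendix A.2.

### 4.1 Quantifying the free information

Let $\Lambda=\{(s,z):s\in\mathbb Z,\ z\in\omega s+\mathbb Z^m\}$, and let $\mathbb B$ be the unit ball of $\mathbb R^m$. A *patch* is a set
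$$\Pi=[s_0-w,s_0+w]\times(z_0+S\mathbb B),$$
where $w\ge1$ and $S$ is invertible with $\|S\|\le1/3$. Its *size* is $v=w|\det S|$, with $v=w$ if $m=0$. Its normalizing map is
$$\mathcal A(s,z)=\big((s-s_0)/w,\ S^{-1}(z-z_0)\big).$$

**Lemma 3** (Extrapolation from a patch). *Fix $w$ and $S$, and let $\omega$ be uniform.*

*(a) If $f$ is smooth and supported in $[-1,1]\times\mathbb B$, then*
$$\mathbb E\sup_{s_0,z_0}\Big|\sum_\Lambda f\circ\mathcal A-v\int f\Big|\le C_f .$$

*(b) Let $\mathcal V$ be a finite-dimensional space of real-analytic functions on $\mathbb R^{1+m}$. Mark each integer independently, and independently of $\omega$, with probability at least $1/(2K)$. Suppose that $|\mathcal A(0,0)|\le C'$, where $z_0$ may depend on $\omega$. With probability at least $1-C/v$, there are weights $c_s$ on the points $(s,z)\in\Lambda\cap\Pi$ with $s$ marked such that*
$$\|c\|_1\le C,\qquad\|c\|_2^2\le C/v,\qquad\sum_sc_s\,p(\mathcal A(s,z))=p(\mathcal A(0,0))\quad\text{for all }p\in\mathcal V.$$
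*Here $C$ depends only on $\mathcal V,C',K,m$.*

The proof, in Appendix A.3, uses Poisson summation. The constants do not depend on how thin the patch is.

Near a given phase we will bound the margin of arm $i$ from below by a function
$$\psi(z)=\min_{j\ne i}(a_j+b_j\cdot z)-\kappa|z|^2. \tag{1}$$
Call $(a_j,b_j)_{j\ne i}$ its *jet*. Let $z^*$ be its maximizer and $\psi^*$ its maximum. Its *depth* is $\delta=\psi^*-\psi(0)$, and its *cap* is the convex set $Q=\{\psi\ge\psi(0)\}$. By strong concavity, $Q$ lies within distance $\sqrt{\delta/\kappa}$ of $z^*$. Hence
$$|Q|\le C\delta^{m/2}. \tag{2}$$
For $m=0$ we have $\delta=0$, and we read volumes and zeroth powers as $1$.

**Lemma 4** (Small caps are rare). *Fix $\kappa>0$ and a bounded set of jets. Within that set, for all $x,q>0$,*
$$\mathrm{Leb}\{|\psi(0)|\le x,\ |Q|\le q\}\le Cxq,\qquad \mathrm{Leb}\{|\psi^*|\le x,\ |z^*|^2\le x\}\le Cx^{1+m/2}.$$

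The proof is in Appendix A.4. It handles ties among any number of arms at once.

### 4.2 Regret bounds

**Theorem 1** (Upper bound). *For all $K,d,m,M,\sigma$ and almost every environment:*

1. *$\gamma(\mathrm{WHR})\le\max(\gamma_0,\gamma_1)$.*
2. *If no arm is returning, then $\gamma(\mathrm{WHR})\le\gamma_0$.*
3. *If all arms but one are dominated, then $\gamma(\mathrm{WHR})=0$.*

**Theorem 2** (Lower bound). *Let $\pi$ be any policy, possibly depending on $K,d,m,M,\sigma$ and measurably on $\omega$. For almost every environment:*

1. *If the environment is contested, then $\gamma(\pi)\ge\gamma_0$. This holds even under full information.*
2. *If $d\ge1$, some arm is returning, and at most one other arm is not dominated, then $\gamma(\pi)\ge\gamma_1$.*

The proofs are in Appendices A.5 and A.6. Since $\gamma_0>\gamma_1$ when $d<1$, the theorems combine as follows.

**Corollary 1.** *Let $K=2$. On almost every contested environment,*
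$$\gamma(\mathrm{WHR})=\begin{cases}\dfrac1{2d+1}&\text{if no arm is returning},\\[2mm]\max\Big\{\dfrac1{2d+1},\dfrac2{m+6}\Big\}&\text{otherwise},\end{cases}$$
*and every policy has at least this exponent almost everywhere.*

*For every $K\ge2$, there is a nonempty open set of environments on which, almost everywhere, WHR has exponent $\max(\gamma_0,\gamma_1)$ and any given policy has at least this exponent.*

For the open set, take a neighborhood of $F_1=\sin u$, $F_2=0$, $F_3=\dots=F_K=-1$.

## 5 Our Method

### 5.1 General algorithm

Let $p_n=2^{n^{3/4}-n-1}\le1/2$. In round 1, pull arm 1 and count the round as a probe with probability $p_0$.

---

**Algorithm 1** WHR

For each epoch $n\ge1$, compute $\Omega$ and $\hat d$ from the probes of epoch $n-1$. Then, in each round $t$ of epoch $n$:

1. Compute $\hat\mu_{i,t}$ and $CB_{i,t}$ for every arm.
2. Call arm $i$ *plausible* if $\hat\mu_{i,t}+CB_{i,t}\ge\max_j(\hat\mu_{j,t}-CB_{j,t})$.
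3. With probability $p_n$, pull arm 1 and call the round a *probe*.
4. Otherwise draw $J_t$ uniformly from the arms. Pull $J_t$ if it is plausible. If it is not, pull an arm maximizing $\hat\mu_{i,t}+CB_{i,t}$.

---

### 5.2 Key modules

#### 5.2.1 Spectral estimator

For $\nu$ on the grid $N^{-1}\mathbb Z/\mathbb Z$, let
$$\hat\Phi(\nu)=\frac1{Np_{n-1}}\sum_{\text{probes }t}\varphi(t/N)\,r_t\,\mathrm e(-\nu t).$$
Set
$$\Omega=\{0\}\cup\{\nu:|\hat\Phi(\nu)|\ge n^{-3}\},\qquad\hat d=-\frac{\log\big(n^3|\hat\Phi(\lambda_n/N)|\big)}{\log\lambda_n},$$
with $\hat d$ clipped to $[1/n,n]$.

#### 5.2.2 Window-based predictor

The *levels* are $x=2^{-1},\dots,2^{-n}$. Let $W_x=\lfloor Nx^{1/\hat d}/2\rfloor$. For each level with $W_x\ge1$, cut the epoch into blocks of $W_x$ rounds, the last possibly shorter.

For a block starting at $t_0$, the feature vector $\phi(t)\in\mathbb R^D$ lists the real and imaginary parts of
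$$\big((t-t_0)/W_x\big)^l\,\mathrm e(\nu t),\qquad0\le l<\lceil\hat d\rceil,\quad\nu\in\Omega .$$

Each arm has its own regression for each block. Start from $V=I$ and scan, in order, the arm's non-probe pulls from round $t_0-W_x$ onward. *Keep* the pull in round $s$ if $\|\phi(s)\|_{V^{-1}}>x$, and in that case add $\phi(s)\phi(s)^\top$ to $V$. In round $t$ of the block, the forecast and width are
$$\phi(t)^\top V^{-1}\sum_{\text{kept }s<t}\phi(s)r_s\qquad\text{and}\qquad n\sqrt D\,\big(\|\phi(t)\|_{V^{-1}}+x\big).$$

The pair $(\hat\mu_{i,t},CB_{i,t})$ comes from the level with the smallest width. It is $(0,\infty)$ if no level is available. All these steps take polynomial time.

## 6 Conclusion

Forecasting gives a polynomial improvement over the worst-case rate on almost every drifting seasonal environment. The remaining costs are $T^{1/(2d+1)}$ for tracking drift and $T^{2/(m+6)}$ for noticing returns.

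The results are asymptotic, and their $o(1)$ terms are not uniform over environments. Two cases are covered by Theorem 1 but not always matched environment by environment: returns against several undominated rivals, and uncontested environments with a returning arm when $d<1+m/4$.

## A Derivation

In A.1, A.2 and A.5, the symbols $F_i$, $a_{i,k}$ and $g_i$ refer to the perturbed environment.

### A.1 Frequencies and smoothness

Fix $\omega$ with $k\cdot\omega\notin\mathbb Z$ for all nonzero $k\in\mathbb Z^m$. The mean of $\hat\Phi(\nu)$ is
$$\Phi(\nu)=\sum_kA_k(\nu-k\cdot\omega),\qquad A_k(\nu)=\frac1N\sum_t\varphi(t/N)\,a_{1,k}(\log_2t)\,\mathrm e(-\nu t).$$

*Decay.* Let $\|\nu\|$ be the distance from $\nu$ to $\mathbb Z$. If $\|\nu\|\ge1/N$, put $s=\lfloor1/(2\|\nu\|)\rfloor$, so that $|1-\mathrm e(\nu s)|\ge1$. The difference of order $\lceil d\rceil$ and step $s$ of $\varphi(t/N)a_{1,k}(\log_2t)$ is $O((s/N)^d)$, and it is supported on $O(N)$ integers. Taking its Fourier transform gives
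$$|A_k(\nu)|\le C(1+N\|\nu\|)^{-d}. \tag{3}$$
This bound is trivial when $\|\nu\|<1/N$.

*Non-cancellation.* Let $\nu_k$ be a grid point nearest to $k\cdot\omega$. Then $\Phi(\nu_k)$ is an affine function of the random coefficient of $\cos(2\pi k\cdot\theta)$ in arm 1. Its slope has modulus at least $\frac12\cos(\pi/4)-o(1)$.

Likewise, $\Phi(\lambda_n/N)$ is affine in the coefficient of $\Upsilon$, with slope $\lambda_n^{-d}(\frac12\int\varphi^2+o(1))$. Each lower bound below therefore fails with probability $O(n^{-2})$. By Borel–Cantelli and (3), almost surely for all large $n$,
$$|\Phi(\nu_k)|\ge n^{-2},\qquad n^{-2}\lambda_n^{-d}\le|\Phi(\lambda_n/N)|\le C\lambda_n^{-d}. \tag{4}$$

*Concentration.* For $\eta\le1$, Bernstein's inequality gives
$$\mathbb P\big(|\hat\Phi(\nu)-\Phi(\nu)|>\eta\big)\le4\exp(-cNp_{n-1}\eta^2).$$
Here $Np_{n-1}=2^{(n-1)^{3/4}}$. Take $\eta=2^{-n^{2/3}}$, which is $o(n^{-3}\lambda_n^{-d})$, and sum over the $N$ grid points. The total failure probability is at most $N^{-2}$ for large $n$. Both claims now follow from (3) and (4). ∎

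### A.2 Confidence bound

Each kept sample multiplies $\det V$ by more than $1+x^2$. A regression scans at most $N$ rounds and $|\phi|^2\le D$, so $\det V\le(1+N)^D$. This bounds the number of kept samples by $CDn/x^2$.

Condition on all the policy's coins and all probe rewards, and assume the conclusions of Lemma 1. Probes always pull arm 1, so the remaining noises are still independent Gaussians. The features are now deterministic. Whether a sample is kept is decided before its noise is drawn.

For large $n$ we have $\lceil\hat d\rceil=\lceil d\rceil$. Choose representatives with $|k\cdot\omega-\nu_k|\le1/N$, and write
$$\mu_{i,t}=\sum_k\big[a_{i,k}(\log_2t)\,\mathrm e((k\cdot\omega-\nu_k)t)\big]\,\mathrm e(\nu_kt).$$
Each bracket has bounded $C^d$ norm as a function of $t/N\in[1/2,2]$. Taylor expansion at $t_0$ gives a vector $\vartheta$ with $|\vartheta|\le C$ such that, on the scanned rounds,
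$$|\mu_{i,t}-\vartheta^\top\phi(t)|\le C(W_x/N)^d\le Cx.$$
The last step uses $\hat d\le d$.

Since $V\succeq\sum_{\text{kept}}\phi\phi^\top$, all real numbers $c_s$ satisfy
$$\Big\|\sum_{\text{kept}}c_s\phi(s)\Big\|_{V^{-1}}\le\|c\|_2. \tag{5}$$

Let $Y$ be the sum of $\phi(s)$ times the noise, over kept samples. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability at least $1-\beta$, at all times
$$\|Y\|_{V^{-1}}^2\le\sigma^2\big(\ln\det V+2\ln(1/\beta)\big).$$
Take $\beta=N^{-4}$ and a union bound over the at most $KnN$ regressions. Applying (5) to the Taylor errors, the forecast error is at most
$$Cx+\|\phi(t)\|_{V^{-1}}\Big(|\vartheta|+Cx\sqrt{Dn/x^2}+C\sqrt{Dn}\Big).$$
For large $n$ this is smaller than the width. ∎

### A.3 Extrapolation from a patch

(a) The lattice $\Lambda$ has covolume one. Its dual is $\{(l-k\cdot\omega,k):l\in\mathbb Z,\ k\in\mathbb Z^m\}$. By Poisson summation, the supremum is at most
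$$v\sum_{(l,k)\ne0}\big|\hat f\big(w(l-k\cdot\omega),S^\top k\big)\big|.$$
The terms with $k=0$ contribute at most $Cv/w^2\le C$.

For $k\ne0$, the number $k\cdot\omega$ is uniform modulo one. The expected sum over $l$ is therefore
$$\frac1w\int|\hat f(\tau,S^\top k)|\,d\tau\le\frac Cw(1+|S^\top k|)^{-m-1}.$$
Since $\|S\|\le1$, comparison with an integral bounds the sum over $k$ by $C/(w|\det S|)=C/v$. This proves (a).

(b) We may assume $v\ge1$. Each $s$ has at most one $z$ with $(s,z)\in\Lambda\cap\Pi$, because $\|S\|\le1/3$.

Fix a nonzero $f\ge0$ as in (a). By analyticity, $\mathcal V$ has a basis $\mathbf p$ that is orthonormal in $L^2(f)$. Let $X_s$ be the indicator that $s$ is marked, divided by its probability. Put
$$G=\frac1v\sum_{(s,z)\in\Lambda}X_s\,(f\,\mathbf p\mathbf p^\top)(\mathcal A(s,z)).$$

By (a), each entry of $\mathbb E[G\mid\omega]-I$ has expected modulus at most $C/v$. By (a) applied to $f^2$, each entry of $G$ has expected conditional variance at most $C/v$. The inequalities of Markov and Chebyshev show that, with probability at least $1-C/v$, both $G\succeq I/2$ and $\sum_\Lambda f\circ\mathcal A\le Cv$ hold.

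On this event set
$$c_s=v^{-1}X_s\,(f\,\mathbf p^\top)(\mathcal A(s,z))\;G^{-1}\,\mathbf p(\mathcal A(0,0)).$$
These weights reproduce $\mathcal V$. They satisfy $|c_s|\le Cf(\mathcal A(s,z))/v$, which gives both norm bounds. ∎

Markov's inequality and Borel–Cantelli give the following consequence of (a).

**Fact 1.** *Fix a sequence of patches with sizes $v_n\ge n^3$. For almost every $\omega$ and all large $n$, every translate of the $n$th patch contains at least $cv_n$ points of $\Lambda$.*

### A.4 Small caps

Complete the squares:
$$a_j+b_j\cdot z-\kappa|z|^2=A_j-\kappa|z-z_j|^2.$$
The map $(a_j,b_j)\mapsto(A_j,z_j)$ has constant Jacobian. Fix one rival $j_0$, and call $(A_j-A_{j_0},\,z_j-z_{j_0})_{j\ne i,j_0}$ the *shape*. Shapes range over a bounded set.

For a fixed shape, changing $(A_{j_0},z_{j_0})$ translates the graph of $\psi$. So we may use $(\psi^*,z^*)$ as the remaining coordinates, with Jacobian one. In these coordinates
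$$\psi(z)=\psi^*-\chi(z-z^*),$$
where $\chi$ depends only on the shape. The second bound of the lemma is now immediate.

For the first bound, note that $|Q|=|\{\chi\le\chi(-z^*)\}|$. The points $-z^*$ for which this is at most $q$ form a nested union of sublevel sets of $\chi$, each of volume at most $q$. That union has volume at most $q$. For each such $z^*$, the condition $|\psi(0)|\le x$ confines $\psi^*$ to an interval of length $2x$. Integrating over shapes finishes the proof. ∎

### A.5 Expected cumulative regret

Fix a small $\varepsilon>0$, on which constants may now depend. Write $A\lessapprox B$ if $A\le N^{C\varepsilon}B$ for large $n$, where this $C$ depends only on $d$ and $m$. It suffices to show that the regret of epoch $n$ is $\lessapprox N^\gamma$ for the claimed $\gamma$, and then let $\varepsilon\to0$ along a sequence.

An *average* below means an expectation over $(P,\omega)$. We bound the averages of $O(n)$ nonnegative quantities per epoch. By Markov's inequality and Borel–Cantelli, almost surely these quantities eventually exceed their bounds by a factor of at most $N^\varepsilon$.

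**Step 1: reduction to near ties.** Let $\mathcal G$ be the event that the conclusions of Lemmas 1 and 2 hold in epochs $n-1$ and $n$. Probes and the complement of $\mathcal G$ cost $N^{o(1)}$.

On $\mathcal G$, every best arm is plausible. The arm pulled in a non-probe round is also plausible, so such a round has regret only if at least two arms are plausible. In that case let $i$ be a plausible arm of largest width. Every plausible arm is within $4CB_{i,t}$ of the best. Thus both the regret and $|g_i|$ in that round are at most $4CB_{i,t}$.

Rounds with $CB_{i,t}\le1/N$ cost at most $4$ in total. In the other rounds, let $x$ be the largest level below $CB_{i,t}$. The means are bounded, so the regret and $|g_i|$ are at most $C_0x$ for a constant $C_0$.

Now fix $i$ and $x$. Call $t$ a *near tie* if $|g_i(\log_2t,\omega t)|\le C_0x$. Let $\mathcal B$ be the set of near ties in the epoch at which arm $i$ is plausible and $CB_{i,t}>x$. It suffices to bound
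$$B=x\,\mathbb E\big[|\mathcal B|\,\mathbf 1_{\mathcal G}\big].$$

The random constant term of arm $i$ makes each round a near tie with probability at most $Cx$. Hence
$$B\lessapprox Nx^2. \tag{6}$$
This settles $x<N^{-d/(2d+1)}$. From now on,
$$x^{-1/d}\le N^{\gamma_0}. \tag{7}$$

**Step 2: two ways to control $\mathcal B$.** Let $y$ be the largest level not exceeding $xN^{-\varepsilon}$. On the event of Lemma 1, for small $\varepsilon$ and large $n$,
$$W_y\ge N^{1-2\varepsilon/d}x^{1/d}\ge1.$$
On that event $D$ is at most polynomial in $n$. So every $t\in\mathcal B$ satisfies, in the regression of level $y$,
$$\|\phi(t)\|_{V^{-1}}>N^{\varepsilon/2}y. \tag{8}$$

*Counting.* Mark a round $t$ if it is not a probe and $J_t=i$. Membership of $t$ in $\mathcal B$ is decided before its mark is drawn. A marked round of $\mathcal B$ is a pull of arm $i$, and by (8) it is kept. Lemma 2 therefore gives:
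$$\text{each block of level }y\text{ contributes }\lessapprox1/x\text{ to }B. \tag{9}$$

*Extrapolation.* Fix $t$. Consider a patch with $s_0=-2w$ and $w\le N^{1-3\varepsilon/d_1}x^{1/d}$, where the point $(s,z)$ stands for round $t+s$ and phase $\omega t+z$. All its rounds precede $t$ and have been scanned by the current regression of level $y$.

By Lemma 1(a), each $\nu\in\Omega$ equals $k\cdot\omega+\nu'$ modulo one, with $|\nu's|\le N^{-\varepsilon}$ on the patch. At a point of $\Lambda$, each feature is thus the real or imaginary part of
$$\big((t+s-t_0)/W_y\big)^l\,\mathrm e(\nu t)\,\mathrm e(k\cdot z+\nu's).$$
Taylor expansion to degree $\lceil3/\varepsilon\rceil$ approximates these functions within $N^{-2}$, on the patch and at the origin, in either of two settings:

- **(α)** If $|z|\le N^{-\varepsilon}$ on the patch, use polynomials in $(s,z)$ of bounded degree.
- **(β)** If $S=rI$ for a fixed $r$, use sums of products of bounded-degree polynomials in $s$ with trigonometric polynomials in $z$ of coordinate degree at most $M$.

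In normalized coordinates, each choice is a fixed space $\mathcal V$. Say that the patch *covers* $t$ if $v\ge y^{-2}$ and the weights of Lemma 3(b) exist for this space.

Suppose that the patch covers $t$ and that arm $i$ is best throughout it. On $\mathcal G$, arm $i$ was pulled in each marked round of the patch. Also
$$\Big|\phi(t)-\sum_sc_s\phi(t+s)\Big|\le C\sqrt DN^{-2}\le y.$$
By (5), the kept terms of this sum have total $V^{-1}$-norm at most $\|c\|_2\le Cy$. Each discarded feature vector has $V^{-1}$-norm at most $y$, since $V$ only grows. The discarded terms thus contribute at most $y\|c\|_1\le Cy$. So $\|\phi(t)\|_{V^{-1}}\le Cy$, and (8) shows that $t\notin\mathcal B$.

**Step 3: local models.** At a point $(u,\theta)$, let $a_j$ and $b_j$ be the value and the $\theta$-gradient of $F_i-F_j$. There is a constant $H>0$, uniform in $P$, such that
$$\Big|g_i(u,\theta+z)-\min_{j\ne i}(a_j+b_j\cdot z)\Big|\le H|z|^2,\qquad|g_i(u,\theta)-g_i(u',\theta)|\le H|u-u'|^{d_1}. \tag{10}$$

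The jet has bounded support and bounded density, uniformly in $(u,\theta)$. Indeed, each rival has its own random constant and first harmonics. They move its value and gradient through a surjective linear map whose singular values are bounded below.

For a round $t$, form (1) at $(\log_2t,\omega t)$ with $\kappa=H$. Put $x'=xN^{3\varepsilon}$. Call a near tie *shallow* if $\delta\le x'$, and *deep* otherwise.

**Step 4: shallow near ties.** By (2) and Lemma 4, their average number is $\lessapprox Nx^{1+m/2}$.

For a second bound, cut the epoch into intervals of length $Nx^{1/d_1}$. Choose a log-time $u_c$ in each interval, and a $\sqrt x$-net of $\mathbb T^m$ with $O(x^{-m/2})$ points.

Suppose that an interval contains a shallow near tie $t$. Write $\omega t=\theta_c+z_t$, with $\theta_c$ in the net and $|z_t|\le\sqrt x$. By (10) and shallowness,
$$g_i(\log_2t,\omega t+z)\le2x'+2H|z|^2\quad\text{for all }z.$$
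Let $\psi_c$ be the function (1) at $(u_c,\theta_c)$ with $\kappa=6H$. Using (10) again,
$$\psi_c(z)\le Cx'+2H|z-z_t|^2-5H|z|^2\le Cx'-H|z|^2,\qquad\psi_c(z_t)\ge-Cx'.$$
Hence $|\psi_c^*|\le Cx'$ and $|z_c^*|^2\le Cx'$.

By Lemma 4 and a union bound over the net, an interval contains a shallow near tie with probability $\lessapprox x$. The average number of such intervals is $\lessapprox x^{1-1/d_1}$. Each of them meets $\lessapprox1$ blocks of level $y$. Combining this with (9), shallow near ties contribute
$$\lessapprox\min\{Nx^{2+m/2},\ x^{-1/d_1}\}$$
to $B$. For $d\le1$, this minimum is at most $N^{\gamma_0}$ by (7). For $d\ge1$, it is at most $N^{\gamma_1}$, because
$$\min\{Na^{2+m/2},\ 1/a\}\le N^{2/(m+6)}\quad\text{for all }a>0. \tag{11}$$

**Step 5: deep near ties.** These occur only if $m\ge1$. The cap $Q$ is then a uniformly bounded convex body containing $0$ and $z^*$. By John's theorem, it contains an ellipsoid $E_0$ whose $m$-fold dilation about its center contains $Q$. Set
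$$\rho=N^{-2\varepsilon},\qquad E=\rho(z^*+E_0),\qquad w=N^{1-3\varepsilon/d_1}\min(x^{1/d},\delta),$$
and consider $[-3w,-w]\times E$. It has three properties.

- **Arm $i$ is best throughout it.** A point of $E$ has the form $\rho z^*+\rho z'+(1-2\rho)\cdot0$ with $z'\in Q$. By concavity, $\psi\ge\psi(0)+\rho\delta\ge\rho\delta/2$ there. By (10), the margin at time $t$ is at least $\psi$, and it changes by at most $CN^{-3\varepsilon}\delta$ over $3w$ rounds.
- **It is in setting (α), and $|\mathcal A(0,0)|\le2+3m$.** The second claim holds because both $0$ and $z^*$ lie in the dilation of $E_0$.
- **Its size satisfies** $v\gtrapprox N\min(x^{1/d},\delta)\,|Q|$.

This set depends only on the jet. If $v\ge y^{-2}$, then $w\ge1$ and it is a patch. So, for a fixed jet, Lemma 3(b) shows that it fails to cover $t$ with probability at most $\min\{1,C/(y^2v)\}$, over $\omega$ and the marks.

Given $\omega$ and the marks, the actual jet has bounded density. We may therefore integrate this failure probability against Lebesgue measure on jets, losing only a constant factor.

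By Lemma 4, jets with $|Q|\le1/N$ contribute $O(1)$. Split the others into $O(n^2)$ dyadic classes according to $\delta$ and $q=|Q|$. Each class has measure at most $Cxq$. For one class, $x$ times the average expected number of uncovered deep near ties is
$$\lessapprox x\cdot N\cdot xq\cdot\min\Big\{1,\frac1{x^2N\min(x^{1/d},\delta)\,q}\Big\}\le x^{-1/d}+\min\{Nx^2q,\ 1/\delta\}.$$
The first term is at most $N^{\gamma_0}$. Since $x\le\delta$ and $q\le C\delta^{m/2}$, inequality (11) bounds the second by $CN^{\gamma_1}$. On $\mathcal G$, covered rounds are not in $\mathcal B$. Together with Step 4, this proves part 1.

**Step 6: environments without returns.** The random constant term of arm $i$ shifts both $\liminf h_i$ and $\limsup h_i$. Almost surely neither is zero, so every arm is dominated, regular or returning.

*Dominated arms.* Here $|g_i|\ge c$ eventually, so $\mathcal B$ is empty unless $x\ge c/C_0$. For such $x$ there are $\lessapprox1$ blocks of level $y$, and (9) gives $B\lessapprox1$. If all arms but one are dominated, the remaining arm also has $|g_i|\ge c$ eventually. This proves part 3.

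*Regular arms.* Fix $P$, and let $\omega t+z_0$ maximize $g_i(\log_2t,\cdot)$, with $z_0\in[0,1]^m$. Take $w=N^{1-3\varepsilon/d_1}x^{1/d}$, $s_0=-2w$ and $S=rI$. For a small fixed $r$ and large $n$, arm $i$ is best throughout this patch, which is in setting (β).

If $v<y^{-2}$, then $Nx^2\lessapprox x^{-1/d}$, and (6) and (7) give $B\lessapprox N^{\gamma_0}$. Otherwise each round is uncovered with probability at most $C/v$, over $\omega$ and the marks. Markov's inequality and Borel–Cantelli in $\omega$ then give
$$B\lessapprox xN/v\lessapprox x^{1-1/d}\le N^{\gamma_0}.$$
This proves part 2. ∎

**Remark.** Under full information, each regression can be fed all the marked rounds of its arm, whether or not the arm is pulled. The argument for regular arms then applies to every arm. With Theorem 2, this shows that the full-information exponent of almost every contested environment is $\gamma_0$.

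### A.6 Lower bounds

We use two standard facts.

First, let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history up to some round, under two environments that differ only in arm $i$. For every event $A$,
$$\mathbb P_0(A)+\mathbb P_1(A^c)\ge\tfrac12\exp(-\mathrm{KL}),\qquad\mathrm{KL}=\sum_t\mathbb P_0(I_t=i)\frac{(\mu^0_{i,t}-\mu^1_{i,t})^2}{2\sigma^2}. \tag{12}$$
This is the Bretagnolle–Huber inequality with the chain rule (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Under full information, replace $\mathbb P_0(I_t=i)$ by $1$.

Second, by Lévy's extension of Borel–Cantelli, adapted events occur infinitely often almost surely if their conditional probabilities have a divergent sum.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Each perturbation below is a sum of pieces with bounded overlap. The pieces range over finite-dimensional compact sets whose $C^d$ norms tend to zero. Hence the perturbation lies in a compact subset of $\mathcal H$ and vanishes at infinity. We may therefore assume that $F$ itself satisfies the hypothesis in question. From here on, $g_i$ and $h_i$ refer to $F$.

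**Part 1: tracking drift.** For $n\ge16$ put
$$\eta=1/\ln\ln n,\qquad\ell=N^{-1/(2d+1)},\qquad x=\ell^d/n.$$
Draw $i_n$ uniformly from $\{0,1,\dots,K\}$. If $i_n\ne0$, add to arm $i_n$ the piece
$$\zeta(u-n)\Big[\eta\big(\alpha+\alpha'(u-n)\big)+x\sum_{b\in\mathbb Z}\beta_b\,\zeta\Big(\frac{u-n}\ell-4b-\iota\Big)\Big].$$
Here $\alpha\in[-1,1]$, $\alpha'\in[0,1/4]$, $\iota\in\{0,2\}$ and $\beta_b\in\{\pm1\}$ are uniform. All variables are independent and are drawn afresh for each $n$.

*Ties.* In a contested environment, every late strip $[u,u+U]\times\mathbb T^m$ contains a tie for the best arm. To see this, note that the closed sets on which the various arms are best cover the connected strip, and none of them is the whole strip.

We can therefore choose an infinite sequence of integers $n$, with bounded gaps of at least $7$, such that some arm $i$ has $g_i=0$ at a point with $|u-n|\le1/2$. Fix such an $n$, and condition on the pieces with index at most $n-4$. With probability $(K+1)^{-7}$, we have $i_n=i$ and the six neighboring pieces vanish. Assume this event.

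*Many close rounds.* Apply Fact 1 to a patch centered at the tie, with $w=N\eta^{2/d_1}$ and $S=\eta^2I$. For large $n$, it gives a set $\mathcal T$ of at least $N\eta^C$ rounds on which $|\log_2t-n|\le1$ and $|g_i|\le\eta/4$.

Let $Z$ count the rounds $t\in\mathcal T$ with
$$\big|g_i(\log_2t,\omega t)+\eta\big(\alpha+\alpha'(\log_2t-n)\big)\big|\le x/2.$$
One round is counted with probability $x/(2\eta)$. If two rounds $s\ne t$ are both counted, then $\alpha'$ lies in an interval of length at most $CxN/(\eta|t-s|)$. Hence
$$\mathbb EZ=\frac{|\mathcal T|x}{2\eta},\qquad\mathbb EZ^2\le\Big(1+\frac{CxNn}\eta\Big)\mathbb EZ.$$
By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $c\eta^C/n$.

With probability at least $1/2$ over $\iota$, at least half of the counted rounds lie where one of the small bumps equals $1$. Call the set of these rounds $\mathcal D$.

*Unlearnable signs.* In a round of $\mathcal D$, the margin of arm $i$ has modulus at least $x/2$ and has the sign of the corresponding $\beta_b$. Changing one sign gives $\mathrm{KL}\le CN\ell x^2=C/n^2$, even under full information.

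By (12), the policy decides wrongly whether to pull arm $i$ with probability at least $1/5$, on average over the signs. So, with probability at least $1/10$ over the signs, its mean error probability on $\mathcal D$ is at least $1/10$.

Altogether, with conditional probability at least $c\eta^C/n\ge1/(n\ln n)$,
$$R(4N)\ge c\,\eta^CNx^2=N^{\gamma_0-o(1)}.$$
This event depends only on the pieces with index at most $n+3$. The probabilities have a divergent sum along our sequence, so the event occurs infinitely often almost surely.

**Part 2: noticing a return.** It suffices to treat each arm $i$ separately. Suppose that $i$ is returning and that all arms other than $i$ and $j$ are dominated. Put $x(u)=u^22^{-\gamma_1u}$, and add to arm $i$ the perturbation
$$x(u)\sum_{b\ge2}\beta_b\,\zeta(u^2-b),$$
where the $\beta_b$ are independent and uniform on $\{0,1\}$.

*The moment of return.* There are arbitrarily large $u_0$ with $h_i(u_0)\le-c$. Let $u^*$ be the first later point with $h_i(u^*)=-x(u^*)/2$. It exists because $\limsup h_i>0$. Since $h_i$ is Lipschitz, $u^*-u_0$ is bounded below.

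Write $T=2^{u^*}$, $x=x(u^*)$, $n=\lfloor u^*\rfloor$ and $b=\lfloor(u^*)^2\rfloor$. Let $\theta^*$ maximize $g_i(u^*,\cdot)$.

The other arms are dominated, so $g_i=F_i-F_j$ near $(u^*,\theta^*)$. Its $\theta$-gradient vanishes at that point. Nearby, therefore,
$$g_i(u,\theta)\ge-x/2-C|u-u^*|-C|\theta-\theta^*|^2. \tag{13}$$

Let $\mathcal D$ be the set of rounds in the patch that ends at time $T$, is centered at phase $\theta^*$, and has
$$w=Nx(n)/n,\qquad S=n^{-1}\sqrt{x(n)}\,I.$$
Its size satisfies $vx^2\ge cNx^{3+m/2}n^{-m-1}\ge cn^5$. By Fact 1, $|\mathcal D|\ge x^{-2}$ for large $n$. By (13), $g_i\ge-3x/4$ on $\mathcal D$.

*Two configurations.* Condition on the coins with index at most $b-4$. In configuration 0, the coins $\beta_{b-3},\dots,\beta_{b+2}$ all vanish. In configuration 1, only $\beta_b$ among them equals $1$. Each configuration has probability $1/64$, and each determines the environment up to time $T$.

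Up to time $T$, the two environments differ only where $b-2<u^2\le(u^*)^2$. For large $u^*$, this range lies inside $[u_0,u^*]$, and $x\le x(u)\le2x$ on it. In configuration 0, every pull of arm $i$ in this range costs at least $x/2$, by the choice of $u^*$. Thus
$$\mathrm{KL}\le4xR_0(T)/\sigma^2.$$

On $\mathcal D$ we have $\zeta(u^2-b)=1$. So arm $i$ has margin at most $-x/2$ there in configuration 0, and at least $x/4$ in configuration 1.

If $R_0(T)\le1/x$, then $\mathrm{KL}\le4/\sigma^2$. Applying (12) to $\{I_t=i\}$ for each $t\in\mathcal D$ then gives
$$R_0(T)+R_1(T)\ge cx|\mathcal D|\ge c/x.$$

In every case, with conditional probability at least $1/64$,
$$R(T)\ge\frac cx=\frac{c\,T^{2/(m+6)}}{(\log_2T)^2}.$$
Choose infinitely many returns whose indices $b$ are at least $6$ apart. By Lévy's lemma, this inequality holds at infinitely many of them almost surely. Hence $\gamma(\pi)\ge\gamma_1$. ∎
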